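# Fitzpatrick Losses from a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakotomandimby, Chancelier, De Lara and Blondel showed that a Fitzpatrick loss is a Fenchel-Young loss whose generator depends on the target. They also showed that it lies below the usual Fenchel-Young loss and has the same link. How much theory do these results need? In this paper, we derive them from one cancellation and one Euclidean projection. The argument covers every proper convex lower semicontinuous generator and every target in its domain. This includes targets without subgradients, such as one-hot labels for the entropy, where the original characterization needs a repair. We use neither maximal monotonicity, nor a subdifferential sum rule, nor Danskin's theorem. As an example, we obtain the value and the gradient of the Fitzpatrick logistic loss together, from the inequality $\log t\le t-1$.

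## 1 Introduction

A convex regularizer $\Omega$ provides both a loss for training a model and a link function for turning its scores into predictions. This is the principle of Fenchel-Young losses [5], which include the logistic and sparsemax losses. Rakotomandimby et al. [14] attached a second loss to $\Omega$, using the Fitzpatrick function [10] of $\partial\Omega$. Their central result [14, Proposition 7] identifies it with the Fenchel-Young loss of $\Omega+D_\Omega(y,\cdot)$, where $y$ is the target and $D_\Omega$ is a Bregman divergence. Its companion [14, Proposition 1] states that the new loss is non-negative, is tighter, and keeps the link.

The characterization has an algebraic part and an analytic part. The algebraic part is a cancellation. The analytic part is non-negativity of the loss, which the characterization implies and therefore cannot avoid. In [14], non-negativity comes from the maximal monotonicity of $\partial\Omega$, quoted as a known theorem. Can we do without that theorem?

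In this paper, we show that projecting one point onto an epigraph is enough. Our contributions are as follows.

- We prove non-negativity and the same-link property by testing the projection inequality twice (Proposition 1).
- We deduce the characterization in three displayed lines (Proposition 2), including the boundary case missed by the original calculation.
- We recover the two losses introduced in [14] directly from the definition (Propositions 3 and 4). For the logistic one, a single estimate replaces a chain of five lemmas.

The cancellation is the one used in [14], and we only shorten its presentation. The savings lie in the analytic part and in the logistic example. Section 3.4 gives the comparison.

## 2 Background

### 2.1 Convex analysis

Throughout, $\Omega:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.). We write $\triangle^k$ for the probability simplex and $\iota_{\mathcal C}$ for the function equal to $0$ on $\mathcal C$ and $+\infty$ elsewhere. We set $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$ and $0\log0=0$.

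The **subdifferential** consists of the pairs $(x,u)$ with $x\in\operatorname{dom}\Omega$ and
$$\langle z-x,u\rangle\le\Omega(z)-\Omega(x)\qquad\text{for all }z.$$
For $y\in\operatorname{dom}\Omega$, the **generalized Bregman divergence** [11] is
$$D_\Omega(y,x):=\Omega(y)-\Omega(x)-\sup_{u\in\partial\Omega(x)}\langle y-x,u\rangle,\tag{1}$$
with value $+\infty$ whenever $\partial\Omega(x)=\emptyset$.

Our only existence result is the **projection theorem**. If $\mathcal C$ is a nonempty closed convex subset of a Euclidean space, every point $v$ has a unique nearest point $P_{\mathcal C}(v)$ in $\mathcal C$, and
$$\langle v-P_{\mathcal C}(v),\,w-P_{\mathcal C}(v)\rangle\le0\qquad\text{for all }w\in\mathcal C.\tag{2}$$

### 2.2 Fenchel-Young losses

For a proper function $G$, convex or not, the **conjugate**, the **Fenchel-Young loss** and the set-valued **link** are
$$G^*(\theta):=\sup_x\,\langle x,\theta\rangle-G(x),\qquad L_{G\oplus G^*}(y,\theta):=G(y)+G^*(\theta)-\langle y,\theta\rangle,\qquad \widehat y_G:=\partial G^*.$$
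For $G=\Omega$, we have
$$L_{\Omega\oplus\Omega^*}(y,\theta)=0\iff\theta\in\partial\Omega(y)\iff y\in\widehat y_\Omega(\theta).\tag{3}$$
The first equivalence restates the definitions. The second is [15, Theorem 23.5]. It serves to express results in terms of the link, and Proposition 2 does not depend on it.

### 2.3 The Fitzpatrick function

The **Fitzpatrick function** [10, 2] of $\partial\Omega$ and its subdifferential in $\theta$ are denoted by
$$F[\partial\Omega](y,\theta):=\sup_{(x,u)\in\partial\Omega}\langle x,\theta\rangle+\langle y-x,u\rangle,\qquad y^\star_{F[\partial\Omega]}(y,\theta):=\partial_\theta F[\partial\Omega](y,\theta).$$
We identify a singleton with its element.

## 3 Fitzpatrick losses

### 3.1 Definition and properties

> **Definition 1 (Fitzpatrick loss [14]).** For $y\in\operatorname{dom}\Omega$ and $\theta\in\mathbb R^k$,
> $$L_{F[\partial\Omega]}(y,\theta):=F[\partial\Omega](y,\theta)-\langle y,\theta\rangle=\sup_{(x,u)\in\partial\Omega}\langle x-y,\theta-u\rangle.\tag{4}$$
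> For $y\notin\operatorname{dom}\Omega$, the loss is $+\infty$.

The supremum in (4) is also called the Haraux function of $\partial\Omega$ [9]. We begin with [14, Proposition 1].

> **Proposition 1 (Basic properties).** For all $y,\theta\in\mathbb R^k$, the following hold.
> 1. **Non-negativity and tightness:** $0\le L_{F[\partial\Omega]}(y,\theta)\le L_{\Omega\oplus\Omega^*}(y,\theta)$.
> 2. **Link:** each of these two losses vanishes if and only if $y\in\widehat y_\Omega(\theta)$.
> 3. **Convexity:** $L_{F[\partial\Omega]}$ is convex in each argument.
> 4. **Subgradients:** if $y\in\operatorname{dom}\Omega$, then $\partial_\theta L_{F[\partial\Omega]}(y,\theta)=y^\star_{F[\partial\Omega]}(y,\theta)-y$.

See Appendix A.2 for the proof. The idea is to find a pair $(x,u)\in\partial\Omega$ for which $\theta-u$ is a positive multiple of $x-y$. The corresponding term of (4) is then a positive multiple of $\|x-y\|^2$. A normal vector to an epigraph provides such a pair (Lemma 1).

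### 3.2 Relation with Fenchel-Young losses

Fix $y\in\operatorname{dom}\Omega$. In [14], the target-dependent generator is defined as $\Omega+D_\Omega(y,\cdot)$, and its value at $y$ is taken to be $\Omega(y)$. These two requirements conflict when $\partial\Omega(y)=\emptyset$, since (1) then gives $D_\Omega(y,y)=+\infty$. To cover both readings, we set
$$\Omega_y^\circ(x):=\Omega(x)+D_\Omega(y,x),\qquad\Omega_y(x):=\begin{cases}\Omega^\circ_y(x)&\text{if }x\ne y,\\ \Omega(y)&\text{if }x=y.\end{cases}$$
The two functions are identical when $\partial\Omega(y)\neq\emptyset$. We can now state the main result, [14, Proposition 7].

> **Proposition 2 (Characterization by a target-dependent generator).** For all $y\in\operatorname{dom}\Omega$ and $\theta\in\mathbb R^k$,
> $$\begin{aligned}F[\partial\Omega](y,\theta)&=\Omega_y(y)+\Omega_y^*(\theta),\\ L_{F[\partial\Omega]}(y,\theta)&=L_{\Omega_y\oplus\Omega_y^*}(y,\theta),\\ y^\star_{F[\partial\Omega]}(y,\theta)&=\widehat y_{\Omega_y}(\theta).\end{aligned}$$
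> Moreover, $\Omega_y$ and $\Omega_y^\circ$ have the same conjugate.

See Appendix A.3 for the proof. The next two remarks explain the scope of the statement and are not used to prove it.

**The value at the target.** With $\Omega_y^\circ$ in place of $\Omega_y$, the third identity always holds, and the first two hold whenever $\partial\Omega(y)\ne\emptyset$. If $\partial\Omega(y)=\emptyset$, the first two fail at every $\theta\in\operatorname{dom}\Omega^*$. Their right sides are then infinite, while their left sides are finite by tightness. For example, take the negentropy on $\triangle^2$, $y=(1,0)$ and $\theta=0$. The loss is at most $\log2$, yet $\Omega_y^\circ(y)=+\infty$. Setting $\Omega_y(y)=\Omega(y)$ is thus necessary for the result to hold on the whole domain.

**Convexity of the generator.** The function $\Omega_y$ need not be convex. For $\Omega=|\cdot|+\iota_{[-1,1]}$ and $y=-1$, it equals $-x$ on $[-1,0]$ and $2+x$ on $(0,1]$. The maximizers defining $\Omega_y^*(3)$ are $0$ and $1$, whereas $\partial\Omega_y^*(3)=[0,1]$. So $y^\star_{F[\partial\Omega]}$, defined in [14] as a subdifferential, can be larger than the argmax with which it is also identified there.

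A convex generator is nevertheless always available. We have $\Omega\le\Omega_y$, and $\Omega^{**}=\Omega$ by [15, Theorem 12.2]. Hence $\Omega\le\Omega_y^{**}\le\Omega_y$, with equalities at $y$. Since $\Omega_y^{**}$ and $\Omega_y$ have the same conjugate, the three identities also hold for the proper convex l.s.c. function $\Omega_y^{**}$.

### 3.3 Examples

**Fitzpatrick sparseMAP loss.** The following is [14, Proposition 5]; the underlying Fitzpatrick function appears in [2]. The choice $\mathcal C=\triangle^k$ gives the Fitzpatrick sparsemax loss.

> **Proposition 3 (Quadratic generator).** Let $\Omega=\frac12\|\cdot\|^2+\iota_{\mathcal C}$, with $\mathcal C$ closed and convex. For $y\in\mathcal C$ and $\theta\in\mathbb R^k$, put $m:=(y+\theta)/2$ and $p:=P_{\mathcal C}(m)$. Then $y^\star_{F[\partial\Omega]}(y,\theta)=p$ and
> $$L_{F[\partial\Omega]}(y,\theta)=2\Omega^*(m)-\langle y,\theta\rangle=\langle p-y,\theta-p\rangle.$$

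See Appendix A.4 for the proof.

**Fitzpatrick logistic loss.** Let $W$ be the Lambert function, the inverse of $w\mapsto we^w$ on $[0,\infty)$. Its role in the Fitzpatrick function of the scalar entropy goes back to [2]; see also [7]. The following contains [14, Proposition 6].

> **Proposition 4 (Entropic generator).** Let $\Omega(x)=\langle x,\log x\rangle+\iota_{\triangle^k}(x)$, $y\in\triangle^k$ and $\theta\in\mathbb R^k$. There is a unique $\lambda\in\mathbb R$ for which the numbers
> $$p_i:=\begin{cases}e^{\theta_i-\lambda}&\text{if }y_i=0,\\ y_i/W(y_ie^{\lambda-\theta_i})&\text{if }y_i>0\end{cases}$$
> sum to one. The loss is differentiable in $\theta$, with $y^\star_{F[\partial\Omega]}(y,\theta)=p$ and
> $$L_{F[\partial\Omega]}(y,\theta)=\langle p-y,\theta-\log p-\mathbf 1\rangle=\sum_{i=1}^k\frac{(y_i-p_i)^2}{p_i}.$$

See Appendix A.5 for the proof. The last expression is a Pearson $\chi^2$ divergence. It shows that the lower bound of [14, Proposition 8] is an equality for this loss.

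### 3.4 Relation with earlier proofs

**The algebraic part.** The proof of [14, Proposition 7] is a chain of seven equalities, which inserts values of $\Omega$ until a Bregman divergence appears. We cancel these terms at the outset. The idea is the same, and we claim no novelty for it. That chain does not treat the case $\partial\Omega(y)=\emptyset$.

**The analytic part.** Items 1 and 2 of Proposition 1 go back to Fitzpatrick [10], and our proof of tightness is the usual one. For the rest, [14] invokes the maximal monotonicity of $\partial\Omega$, due in this setting to Moreau [13]. The shortest proof of that theorem known to us is Brézis's [6], recalled in [12]. It constructs an affine minorant, deduces coercivity of a quadratic perturbation, takes a minimizer, and splits the optimality condition with a sum rule.

The closest argument to ours is Carlier's [8] (see also [3, Theorem 4.2]). It inserts the resulting proximal point into (4) and obtains, for every $a>0$,
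$$L_{F[\partial\Omega]}(y,\theta)\ge\|y-\operatorname{prox}_{a\Omega}(y+a\theta)\|^2/a.$$
Our inequality (6) is this bound for a single value of $a$, which the projection selects. Projecting onto an epigraph is itself a textbook way to produce affine minorants and subgradients [1, Chapters 9 and 16]. Our observation is that $a$ need not be prescribed. The projection that would supply the first step of the classical proof then finishes the argument, and the other three steps disappear.

**The logistic loss.** The derivation in [14] passes through Proposition 7 and Lemmas 5, 7, 8, 9 and 10 of that paper. It uses Danskin's theorem [4] and an exchange of max and min. Ours verifies the candidate $p$ of [14] by applying $\log t\le t-1$ twice, as in the usual proof of Gibbs' inequality.

## 4 Conclusion

We proved the characterization of Fitzpatrick losses and their basic properties for arbitrary proper convex l.s.c. generators, with a Euclidean projection in place of monotone operator theory. The proof also determines the value that the target-dependent generator must take at the target. This matters in the common case of one-hot labels with an entropic generator.

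## A Proofs

### A.1 Lemmas

Propositions 1 and 2 use only Lemma 1. The examples use only Lemma 2.

> **Lemma 1 (A subgradient from a projection).** For every $y\in\operatorname{dom}\Omega$ and $\theta\in\mathbb R^k$, there exist $x\in\mathbb R^k$ and $a>0$ such that $\theta+(y-x)/a\in\partial\Omega(x)$.

**Proof.** Let $f(z):=1+\Omega(z)-\Omega(y)-\langle z-y,\theta\rangle$. Its epigraph $\{(z,s):s\ge f(z)\}$ is closed and convex, contains $(y,1)$, and does not contain $(y,0)$. Let $(x,a)$ be the projection of $(y,0)$ onto it. By (2),
$$\langle y-x,z-x\rangle\le a(s-a)\qquad\text{whenever }s\ge f(z).\tag{5}$$
Taking $(z,s)=(y,1)$ gives $a\ge\|y-x\|^2+a^2$, which is positive because $(x,a)\ne(y,0)$. Taking $z\in\operatorname{dom}\Omega$ and $s=f(z)$, and using $a\ge f(x)$, gives
$$\langle (y-x)/a,\,z-x\rangle\le f(z)-f(x)=\Omega(z)-\Omega(x)-\langle z-x,\theta\rangle.\qquad\blacksquare$$

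> **Lemma 2 (Removing a constraint).** Let $\Omega=\Psi+\iota_{\mathcal C}$, with $\Psi$ convex and $\mathcal C\subseteq\operatorname{dom}\Psi$ convex. If $x,y\in\mathcal C$ and $\Psi$ is differentiable at $x$, then
> $$\sup_{u\in\partial\Omega(x)}\langle x-y,\theta-u\rangle=\langle x-y,\theta-\nabla\Psi(x)\rangle.$$

**Proof.** For $u\in\partial\Omega(x)$ and $0<t\le1$, we have $t\langle y-x,u\rangle\le\Psi(x+t(y-x))-\Psi(x)$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle y-x,u\rangle\le\langle y-x,\nabla\Psi(x)\rangle$. Equality holds for $u=\nabla\Psi(x)$, which lies in $\partial\Omega(x)$ by convexity of $\Psi$. $\blacksquare$

### A.2 Proof of Proposition 1 (basic properties)

If $y\notin\operatorname{dom}\Omega$, both losses are infinite, so items 1 and 2 hold by (3). For these two items, we now assume $y\in\operatorname{dom}\Omega$.

**Non-negativity.** Inserting the pair from Lemma 1 into (4) gives
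$$L_{F[\partial\Omega]}(y,\theta)\ge\|x-y\|^2/a\ge0.\tag{6}$$

**Tightness.** Every $(x,u)\in\partial\Omega$ satisfies
$$\langle x-y,\theta-u\rangle\le\langle x-y,\theta\rangle+\Omega(y)-\Omega(x)\le L_{\Omega\oplus\Omega^*}(y,\theta).$$

**Link.** If $L_{F[\partial\Omega]}(y,\theta)=0$, then $x=y$ in (6), and Lemma 1 reads $\theta\in\partial\Omega(y)$. Conversely, if $L_{\Omega\oplus\Omega^*}(y,\theta)=0$, then $L_{F[\partial\Omega]}(y,\theta)=0$ by item 1. We conclude with (3).

**Convexity and subgradients.** Each term of (4) is affine in $y$ and affine in $\theta$, and $\operatorname{dom}\Omega$ is convex. This gives item 3. Subtracting $\langle y,\theta\rangle$ shifts the subdifferential in $\theta$ by $-y$, which gives item 4. $\blacksquare$

### A.3 Proof of Proposition 2 (characterization)

The terms $\Omega(x)$ cancel in $\Omega(x)+D_\Omega(y,x)$, leaving
$$\Omega_y^\circ(x)=\Omega(y)-\sup_{u\in\partial\Omega(x)}\langle y-x,u\rangle.$$
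This also holds when $\partial\Omega(x)=\emptyset$, since both sides are then $+\infty$. Taking conjugates,
$$\Omega(y)+(\Omega_y^\circ)^*(\theta)=\sup_{(x,u)\in\partial\Omega}\langle x,\theta\rangle+\langle y-x,u\rangle=F[\partial\Omega](y,\theta).$$
Since $\Omega_y^\circ(y)\ge\Omega(y)$, passing from $\Omega_y^\circ$ to $\Omega_y$ amounts to adding the candidate $\langle y,\theta\rangle-\Omega(y)$ to the supremum that defines the conjugate. By (6), this changes nothing:
$$\Omega_y(y)+\Omega_y^*(\theta)=\max\big\{F[\partial\Omega](y,\theta),\ \langle y,\theta\rangle\big\}=F[\partial\Omega](y,\theta).$$
This proves the first identity and the equality of the two conjugates. Subtracting $\langle y,\theta\rangle$ gives the second identity. The functions $F[\partial\Omega](y,\cdot)$ and $\Omega_y^*$ differ by the finite constant $\Omega(y)$, so their subdifferentials agree, which is the third. $\blacksquare$

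### A.4 Proof of Proposition 3 (quadratic generator)

By Lemma 2, the loss is the supremum over $x\in\mathcal C$ of
$$\langle x-y,\theta-x\rangle=2\big(\langle x,m\rangle-\tfrac12\|x\|^2\big)-\langle y,\theta\rangle=\|m\|^2-\|x-m\|^2-\langle y,\theta\rangle.$$
The unique maximizer is $p$, which gives both formulas for the loss. Thus $F[\partial\Omega](y,\theta)=2\Omega^*((y+\theta)/2)$, whose subdifferential in $\theta$ is $\partial\Omega^*(m)$. By (3), this is the set of maximizers, namely $\{p\}$. $\blacksquare$

### A.5 Proof of Proposition 4 (entropic generator)

**Reduction.** Suppose $x\in\triangle^k$ has a zero coordinate, and let $z:=\mathbf 1/k$. The quotient $(\Omega(x+t(z-x))-\Omega(x))/t$ tends to $-\infty$ as $t\downarrow0$, because each zero coordinate contributes $\frac1k\log\frac tk$ and the other contributions stay bounded. Hence $\partial\Omega(x)=\emptyset$. Applying Lemma 2 at the remaining points, and using $\langle x-y,\mathbf 1\rangle=0$, we get for every $h\in\mathbb R^k$
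$$L_{F[\partial\Omega]}(y,\theta+h)=\sup_{x\in\triangle^k,\ x>0}g(x)+\langle x-y,h\rangle,\qquad g(x):=\langle x-y,\theta-\log x\rangle.\tag{7}$$

**The candidate.** The map $t\mapsto\log t-y_i/t$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$. The equation
$$\log p_i-y_i/p_i=\theta_i-\lambda\tag{8}$$
therefore defines $p_i$ as a continuous function of $\lambda$, strictly decreasing from $+\infty$ to $0$. Exactly one $\lambda$ gives $\sum_ip_i=1$, and we fix it. If $y_i=0$, then $p_i=e^{\theta_i-\lambda}$. If $y_i>0$, then (8) says that $w=y_i/p_i$ solves $we^w=y_ie^{\lambda-\theta_i}$. So $p$ is the vector in the statement.

**Value and gradient.** Let $x$ be as in (7) and put $r_i:=x_i/p_i$. By (8), $g(x)=-\sum_i(x_i-y_i)(\log r_i+y_i/p_i)$. In particular,
$$g(p)=\sum_i\frac{y_i^2}{p_i}-1=\sum_i\frac{(y_i-p_i)^2}{p_i}.$$
Subtracting, and then applying $\log t\le t-1$ in each of the two sums, we obtain
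$$\begin{aligned}g(x)-g(p)+\langle x-p,h\rangle&=\sum_ix_i\log\frac{e^{h_i}}{r_i}+\sum_iy_i(\log r_i-r_i+1)-\langle p,h\rangle\\&\le\sum_ip_i\big(e^{h_i}-1-h_i\big).\end{aligned}$$
The left side vanishes at $x=p$. Taking the supremum over $x$ and using (7) gives
$$0\le L_{F[\partial\Omega]}(y,\theta+h)-g(p)-\langle p-y,h\rangle\le\sum_ip_i\big(e^{h_i}-1-h_i\big).$$
At $h=0$, this yields $L_{F[\partial\Omega]}(y,\theta)=g(p)=\langle p-y,\theta-\log p-\mathbf 1\rangle$. The right side is $O(\|h\|^2)$ as $h\to0$, so the loss is differentiable at $\theta$ with gradient $p-y$. Equivalently, $y^\star_{F[\partial\Omega]}(y,\theta)=p$. $\blacksquare$
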